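# NONLINEAR RESCALING IN DISCRETE MINIMAX: A SHORT PROOF OF THE CONVERGENCE THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the theorem of Polyak, Griva and Sobieszczanski-Sobieski on the Nonlinear Rescaling (NR) method for convex $C^2$ minimax problems with optimal value zero. Under second order conditions, and for transformations whose derivative decays at least like $1/|t|$ at $-\infty$, one step with a small scaling parameter $\mu$ reduces the multiplier error by a factor $O(\mu)$. The constants are uniform when the active multipliers are bounded away from zero.

The proof works in the primal space. One convexity inequality locates the minimizer, and two scalar products estimate its error. Neither the implicit function theorem nor a primal-dual error bound is used.

The printed theorem needs two corrections. Its rank condition can never hold, so we weaken it to affine independence. When the transformation has a bounded derivative, its assertion about shifts needs a lower bound on the active multipliers.

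## 1. INTRODUCTION

Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be smooth convex functions, and consider the discrete minimax problem

$$x^*\in \operatorname{Argmin}\{F(x)\mid x\in\mathbb R^n\},\qquad F(x)=\max_{1\le i\le m}f_i(x).\tag{1}$$

Given a multiplier vector $\lambda$ and a scaling parameter $\mu>0$, the NR method finds the minimizer $\hat x$ of a rescaled Lagrangian and computes from it a new multiplier vector $\hat\lambda$. The main result of [Polyak et al., 2001], cited below as [PGS], is Theorem 12.1. It states that, under second order conditions and for small $\mu$, the step exists, the rescaled Lagrangian is strongly convex near $\hat x$, and

$$\|\hat x-x^*\|\le c\mu\|\lambda-\lambda^*\|,\qquad \|\hat\lambda-\lambda^*\|\le c\mu\|\lambda-\lambda^*\|,\tag{2}$$

where $\lambda^*$ is the optimal multiplier vector.

The proof outlined in [PGS] uses the Fenchel conjugate of the transformation to write a system in the primal variables, the multipliers and a shift. It shows that the Jacobian is nonsingular, applies the implicit function theorem, bounds the derivative of the implicit function, and invokes Debreu's theorem. Details are referred to [Polyak, 1988]. This is the classical scheme for multiplier methods (see [Bertsekas, 1982], [Polyak, 1992]). Related rate results for nonquadratic penalties are in [Dussault, 2004], [Noll, 2007] and [Polyak, 2017].

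Other arguments are known for the quadratic augmented Lagrangian. Estimates of type (2) go back to [Polyak and Tretyakov, 1974] and [Bertsekas, 1976]. Local proofs based on primal-dual error bounds and stability need no rank condition (see [Fernández and Solodov, 2012], [Hang and Sarabi, 2020]).

Our main contribution is a complete proof that uses only convexity and Taylor's formula. It rests on the observation that the active values $f_i(\hat x)/\mu$ stay in a fixed compact interval, even when $\lambda$ is far from $\lambda^*$. The primal error can then be read from the stationarity equation before anything is known about $\hat\lambda-\lambda^*$. No primal-dual system is needed.

Two ingredients are borrowed. Locating the minimizer first and then expanding the stationarity equation is the plan followed for quadratic penalties in [Bertsekas, 1976]. Splitting the error along the span of the active gradients and its orthogonal complement is standard for barrier methods (see, e.g., [Wright and Orban, 2002]).

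Our second contribution is to make the hypotheses precise, and to show by examples that the resulting restrictions cannot be dropped.

Sections 2 and 3 give the assumptions and the method. Section 4 contains the theorem and its entire proof. Two complements follow in Section 5, and the examples in Section 6.

## 2. PROBLEM FORMULATION AND BASIC ASSUMPTIONS

As in [PGS], the $f_i$ are convex and of class $C^2$, and $F(x^*)=0$. We number the functions so that $f_i(x^*)=0$ for $i\le r$ and $f_j(x^*)<0$ for $j>r$. Put

$$g_i=\nabla f_i(x^*),\qquad H_i=\nabla^2f_i(x^*),\qquad S_m=\Big\{\lambda\in\mathbb R^m_+:\sum_{i=1}^m\lambda_i=1\Big\}.$$

Let $\lambda^*\in S_m$ satisfy the Karush-Kuhn-Tucker conditions

$$\sum_{i\le r}\lambda_i^*g_i=0,\qquad \lambda_j^*=0\quad(j>r).\tag{3}$$

The convex function $\sum\lambda_i^*f_i$ vanishes at $x^*$ together with its gradient, so

$$\sum_{i\le r}\lambda_i^*f_i(x)\ge0\qquad\text{for all }x\in\mathbb R^n.\tag{4}$$

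The second order conditions are the following.

**A1** $\lambda_i^*>0$ for $i\le r$.

**A2** There is $\rho>0$ such that $\sum_{i\le r}\lambda_i^*(H_iy,y)\ge\rho\|y\|^2$ whenever $(g_i,y)=0$ for all $i\le r$.

**A3** The vectors $\binom{g_i}{1}\in\mathbb R^{n+1}$, $i\le r$, are linearly independent.

In place of A3, condition (12.10) of [PGS] asks that $g_1,\dots,g_r$ have rank $r$. That condition implies A3, but it contradicts (3), so taken literally it makes the theorem vacuous. Given (3), condition A3 says that the rank has its largest possible value, $r-1$.

## 3. NONLINEAR RESCALING METHOD

A *transformation* is a function $\psi\in C^2(-\infty,a)$, $0<a\le\infty$, such that

$$\psi(0)=0,\qquad\psi'(0)=1,\qquad\psi'>0,\qquad\psi''>0,$$

and, for some $b>0$,

$$t\psi'(t)\ge-b\qquad\text{for all }t<a.\tag{5}$$

If $a<\infty$, we require $\psi(t)\to\infty$ as $t\to a$ and put $\psi=\infty$ on $[a,\infty)$. In either case $t\psi'(t)\to\infty$ as $t\to a$.

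These are the properties P1–P5 used in the proof in [PGS]. Inequality (5) restates P5, namely $\psi'(t)=O(1/|t|)$ as $t\to-\infty$.

The range of $\psi'$ is an interval $(0,\omega)$ with $1<\omega\le\infty$. All four examples of [PGS] are transformations. We have $\omega=\infty$ for $e^t-1$, $-\ln(1-t)$ and $t/(1-t)$, and $\omega=2$ for the log-sigmoid $2\ln\frac{1+e^t}{2}$.

For a positive $\lambda\in S_m$ and $\mu>0$, let

$$\mathcal L(x,\lambda,\mu)=\mu\sum_{i=1}^m\lambda_i\psi(\mu^{-1}f_i(x)).$$

One step of the NR method, (12.25)–(12.27) in [PGS], is

$$\hat x=\operatorname*{argmin}_{x\in\mathbb R^n}\mathcal L(x,\lambda,\mu),\qquad w_i=\lambda_i\psi'(\mu^{-1}f_i(\hat x)),\qquad\hat\lambda_i=\frac{w_i}{w_1+\dots+w_m}.\tag{6}$$

In [PGS] the normalization is expressed through shifts $\hat t_1,\dots,\hat t_m$ such that

$$\hat x=\operatorname*{argmin}_{x\in\mathbb R^n}\sum_{i=1}^m\lambda_i\psi\big(\mu^{-1}(f_i(x)+\hat t_i)\big),\qquad\hat\lambda_i=\lambda_i\psi'\big(\mu^{-1}(f_i(\hat x)+\hat t_i)\big).\tag{7}$$

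## 4. CONVERGENCE OF THE NR METHOD

For $0<\varepsilon\le1$, let $\Lambda_\varepsilon$ be the set of positive $\lambda\in S_m$ with $\lambda_i\ge\varepsilon$ for $i\le r$. Every positive vector of $S_m$ belongs to some $\Lambda_\varepsilon$.

**Theorem 1** *In the setting of Section 2, assume A1–A3, and fix a transformation $\psi$ and $\varepsilon\in(0,1]$. There are $\mu_0,c>0$ such that the following hold for all $\lambda\in\Lambda_\varepsilon$ and $0<\mu\le\mu_0$.*

1. *The minimizer $\hat x$ in (6) exists and is unique, $\hat\lambda$ is a positive vector of $S_m$, and $\sum_{i=1}^m\hat\lambda_i\nabla f_i(\hat x)=0$. Shifts satisfying (7) exist provided that*
$$\omega\lambda_i\ge\lambda_i^*+\varepsilon\qquad(i\le r),\tag{8}$$
*which is automatic if $\omega=\infty$.*
2. *The estimates (2) hold.*
3. *$\mathcal L(\cdot,\lambda,\mu)$ is strongly convex in a neighborhood of $\hat x$, with a modulus independent of $\lambda$ and $\mu$.*

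**Proof.** All constants, including those in $O(\cdot)$ and the thresholds for "small $\mu$", are independent of $\lambda\in\Lambda_\varepsilon$ and of $\mu\le1$. Write $u_i=\mu^{-1}f_i(x)$. Fix $\beta\in(0,a)$ with $\varepsilon\beta\psi'(\beta)>b$, and put

$$K_\mu=\{x: f_i(x)\le\mu\beta,\ i\le r\},\qquad M(x)=\sum_{i\le r}\big(\nabla^2f_i(x)+\nabla f_i(x)\nabla f_i(x)^T\big).$$

*Step 1. The sets $K_\mu$ shrink to $x^*$.* All terms of $M$ are positive semidefinite, so $M(x^*)$ is positive definite by A2. If $x^*+y\in K_0$, then by (4) and A1 all active $f_i$ vanish on the segment $[x^*,x^*+y]$. Hence $(M(x^*)y,y)=0$ and $y=0$.

Thus the closed convex sets $K_\mu$ decrease to $K_0=\{x^*\}$. Any sphere centered at $x^*$ is compact, so for small $\mu$ it misses $K_\mu$, and by convexity it then encloses $K_\mu$.

Consequently there is $\sigma>0$ such that, for small $\mu$ and all $x\in K_\mu$,

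$$M(x)\succeq\tfrac12M(x^*),\qquad f_j(x)\le-\sigma\quad(j>r),\qquad-\beta/\lambda_i^*\le u_i\le\beta\quad(i\le r).\tag{9}$$

The lower bound on $u_i$ follows from the upper bounds and (4). Choose $\kappa>0$ so that $\psi'$ and $\psi''$ take values in $[\kappa,1/\kappa]$ on the interval $T=[-\beta/\min_{i\le r}\lambda_i^*,\ \beta]$.

*Step 2. Existence and strong convexity.* Convexity gives $(\nabla f_i(x),x-x^*)\ge f_i(x)-f_i(x^*)\ge\mu u_i$ for every $i$. Therefore

$$(\nabla_x\mathcal L(x,\lambda,\mu),\,x-x^*)\ge\mu\sum_{i=1}^m\lambda_iu_i\psi'(u_i).\tag{10}$$

Let $\hat x$ minimize $\mathcal L$ on the compact convex set $K_\mu$. At $\hat x$ the left side of (10) is nonpositive, because $x^*\in K_\mu$. If some active $u_i$ were equal to $\beta$ there, then by (5) the right side would be at least $\mu(\varepsilon\beta\psi'(\beta)-b)>0$.

So $\hat x$ is interior to $K_\mu$. It is therefore a global minimizer of the convex function $\mathcal L$, and $\sum_{i=1}^mw_i\nabla f_i(\hat x)=0$. On $K_\mu$ we have

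$$\nabla^2_{xx}\mathcal L=\sum_{i=1}^m\lambda_i\big(\psi'(u_i)\nabla^2f_i+\mu^{-1}\psi''(u_i)\nabla f_i\nabla f_i^T\big)\succeq\varepsilon\kappa M(x)\succeq\tfrac12\varepsilon\kappa M(x^*).\tag{11}$$

This proves statement 3 and, apart from the shifts, statement 1.

*Step 3. The primal estimate.* Put $\delta=\|\lambda-\lambda^*\|$. By (3),

$$\lambda_j\le\delta\quad(j>r),\qquad\sum_{i\le r}\lambda_ig_i=O(\delta).\tag{12}$$

From (5) and (9) for $j>r$, and from the mean value theorem for $i\le r$, we get

$$w_j\le\lambda_jb\mu/\sigma=O(\mu\delta),\qquad\mu w_i=\mu\lambda_i+s_if_i(\hat x),\tag{13}$$

where $s_i=\lambda_i\psi''(\xi_i)$ with $\xi_i\in T$. For $i\le r$, both $w_i$ and $s_i$ lie in $[\varepsilon\kappa,1/\kappa]$.

Write $h=\hat x-x^*=p+q$, with $p\in V=\operatorname{span}\{g_1,\dots,g_r\}$ and $q\perp V$. By Step 1 and Taylor's formula, there is $\eta=\eta(\mu)\ge\mu$, tending to $0$ with $\mu$, such that

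$$f_i(\hat x)=(g_i,p)+O(\eta\|h\|),\qquad\nabla f_i(\hat x)=g_i+H_ih+O(\eta\|h\|)\qquad(i\le r).$$

With $E=\mu\delta+\eta\|h\|$, the stationarity equation becomes

$$\sum_{i\le r}w_i(g_i+H_ih)=O(E).\tag{14}$$

Take the scalar product of (14) with $\mu p$. Using (12), (13) and $\mu\|h\|\le E$, we obtain

$$\sum_{i\le r}s_i(g_i,p)^2=O(E\|p\|).$$

The form $\sum_{i\le r}(g_i,p)^2$ is positive definite on $V$, so $\|p\|=O(E)$.

Now take the scalar product of (14) with $q$. The terms $g_i$ drop out. Since $H_i\succeq0$ and $w_i\ge\varepsilon\kappa\lambda_i^*$, condition A2 gives

$$\varepsilon\kappa\rho\|q\|^2\le\sum_{i\le r}w_i(H_iq,q)=O\big((E+\|p\|)\|q\|\big),$$

so $\|q\|=O(E)$.

Hence $\|h\|\le C(\mu\delta+\eta\|h\|)$ for some constant $C$. Once $C\eta\le\frac12$, this gives $\|h\|\le2C\mu\delta$.

*Step 4. The multipliers and the shifts.* We have $\sum_{i=1}^mw_i\ge\varepsilon\kappa$, so (13) and (14) now yield

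$$\hat\lambda_j=O(\mu\delta)\quad(j>r),\qquad\sum_{i\le r}\hat\lambda_ig_i=O(\mu\delta).\tag{15}$$

Since $\hat\lambda,\lambda^*\in S_m$, it follows from (3) and (15) that $\sum_{i\le r}(\hat\lambda_i-\lambda_i^*)\binom{g_i}{1}=O(\mu\delta)$. By A3, $\|\hat\lambda-\lambda^*\|=O(\mu\delta)$, which proves statement 2.

Finally, assume (8). For small $\mu$ we have $\hat\lambda_j<\lambda_j$ for $j>r$ by (13), and $\hat\lambda_i<\lambda_i^*+\varepsilon\le\omega\lambda_i$ for $i\le r$ by (2). So we may define

$$\hat t_i=\mu(\psi')^{-1}(\hat\lambda_i/\lambda_i)-f_i(\hat x),\qquad i=1,\dots,m.\tag{16}$$

The function minimized in (7) is then convex and stationary at $\hat x$. As in (11), its Hessian there dominates a positive multiple of $M(\hat x)$, so $\hat x$ is its only minimizer. ∎

The theorem can be iterated from any positive starting vector. Condition (8) is not needed for this.

**Corollary 1** *Under the assumptions of Theorem 1, let $\lambda^0\in S_m$ be positive. There are $\bar\mu,c>0$ with $c\bar\mu\le\frac14$ such that the method (6), run with any parameters $\mu_s\in(0,\bar\mu]$, is well defined and*

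$$\max\{\|x^{s+1}-x^*\|,\ \|\lambda^{s+1}-\lambda^*\|\}\le c\mu_s\|\lambda^s-\lambda^*\|.$$

*Thus the multipliers converge Q-linearly for a fixed parameter, and Q-superlinearly if $\mu_s\to0$.*

**Proof.** Apply Theorem 1 with $\varepsilon=\min_{i\le r}\min\{\lambda_i^0,\lambda_i^*/2\}$, and put $\bar\mu=\min\{\mu_0,\varepsilon/(2c)\}$. If $\lambda^s\in\Lambda_\varepsilon$, then $\|\lambda^{s+1}-\lambda^*\|\le2c\bar\mu\le\varepsilon$. Hence $\lambda^{s+1}\in\Lambda_\varepsilon$, and induction applies. ∎

## 5. NONUNIQUE MULTIPLIERS AND A COMMON SHIFT

Condition A3 was used only in Step 4, and it can be dropped if the dual error is measured differently. Let $\Lambda^*$ be the set of all vectors of $S_m$ that satisfy (3).

**Proposition 1** *Without A3, Theorem 1 remains true if the assertion about shifts is omitted and (2) is replaced by*

$$\max\{\|\hat x-x^*\|,\ \operatorname{dist}(\hat\lambda,\Lambda^*)\}\le c\mu\operatorname{dist}(\lambda,\Lambda^*).$$

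**Proof.** Up to (15), the number $\delta$ enters only through (12), which also holds for $\delta=\operatorname{dist}(\lambda,\Lambda^*)$. By [Hoffman, 1952], the distance from a point to the solution set of a fixed, finite, consistent system of linear equations and inequalities is at most a constant times the largest violation at that point. Apply this to the system defining $\Lambda^*$ and use (15). ∎

Theorem 12.1 of [PGS] is stated with one shift for each function, but the system (12.34) in its proof contains a single scalar shift. In general this defines a step different from (6). That reading is also covered.

**Proposition 2** *Under the assumptions of Theorem 1, there are $\mu_0,c>0$ with the following property. For $0<\mu\le\mu_0$ and $\lambda\in\Lambda_\varepsilon$ satisfying (8), there are $\hat x$, $\hat\lambda\in S_m$ and $\hat t_1=\dots=\hat t_m$ for which (7) and (2) hold. The function minimized in (7) is strongly convex near $\hat x$, and so is $\mathcal L(\cdot,\lambda,\mu)$ if it is finite at $\hat x$.*

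**Proof.** Choose $\bar\tau\in(0,a)$ with $\psi'(\bar\tau)\ge\omega-\varepsilon/2$ if $\omega<\infty$, and with $\psi'(\bar\tau)\ge2/\varepsilon$ otherwise. Then $\lambda_i\psi'(\bar\tau)\ge\lambda_i^*+\varepsilon/2$ for $i\le r$. Consider the transformations

$$\psi_\tau(u)=\frac{\psi(u+\tau)-\psi(\tau)}{\psi'(\tau)},\qquad-b\le\tau\le\bar\tau.$$

They all satisfy (5) with $b'=(b+\bar\tau\psi'(\bar\tau))/\psi'(-b)$. Fix $\theta\in(\bar\tau,a)$ with $\varepsilon(\theta-\bar\tau)\psi'(\theta)>b'\psi'(\bar\tau)$. In the proof of Theorem 1 for $\psi_\tau$ we may take $\beta=\theta-\tau\le\theta+b$. The intervals $T+\tau$ then lie in one compact subset of $(-\infty,a)$, so one $\kappa$ serves for all $\tau$.

The constants of that proof depend on the transformation only through the constant in (5), $\kappa$ and an upper bound on $\beta$. Hence the step $(x^\tau,\lambda^\tau)$ given by (6) for $\psi_\tau$ exists and satisfies (2), with $\mu_0$ and $c$ independent of $\tau$.

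Put $v_i=\mu^{-1}f_i(x^\tau)+\tau\le\theta$ and $\Pi(\tau)=\sum_{i=1}^m\lambda_i\psi'(v_i)$, so that $\Pi(\tau)\lambda_i^\tau=\lambda_i\psi'(v_i)$. The points $x^\tau$ are bounded. As $\tau\to\tau_0$, each of their limit points solves the stationarity equation for $\tau_0$ and so equals $x^{\tau_0}$. Thus $\Pi$ is continuous.

Inequality (10) for $\psi_\tau$, together with (5), gives

$$0\ge\sum_{i=1}^m\lambda_i\psi'(v_i)(v_i-\tau)\ge-b-\tau\Pi(\tau),$$

so $\Pi(-b)\le1$. By (4), $f_i(x^{\bar\tau})\ge0$ for some $i\le r$. For this $i$ and small $\mu$, estimate (2) gives $\Pi(\bar\tau)\ge\lambda_i\psi'(\bar\tau)/\lambda_i^{\bar\tau}\ge1$.

Therefore $\Pi(\tau)=1$ for some $\tau$. Take $\hat x=x^\tau$, $\hat\lambda=\lambda^\tau$ and $\hat t_i=\mu\tau$. As in (11), both Hessians in question dominate positive multiples of $M(\hat x)$. ∎

**Remark.** One could also read (7) with arbitrary shifts, tied neither to (6) nor to each other. Then one may take $c=1$ and any $\mu>0$, for every positive $\lambda\in S_m$ with $\omega\lambda_i>\lambda_i^*$, $i\le r$. Indeed, take $(\hat x,\hat\lambda)$ from Theorem 1 with a sufficiently small parameter $\mu'$, and define the shifts by (16) with the given $\mu$. This reading says nothing about the NR step with parameter $\mu$.

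## 6. EXAMPLES

Each problem below satisfies A1–A3, with $x^*=0$.

**Example 1 (condition (8) cannot be dropped).** Let $f_1(x)=x$ and $f_2(x)=-x$, so that $\lambda^*=(\frac12,\frac12)$. Stationarity in (7) forces any $\hat\lambda\in S_2$ to equal $\lambda^*$. Hence shifts exist only if $\omega\lambda_i>\lambda_i^*$ for $i=1,2$, which is (8) for some $\varepsilon>0$. In particular, for the log-sigmoid and $\lambda_1\le\frac14$, statement 1 of Theorem 12.1 in [PGS] fails for every $\mu$.

**Example 2 ($c$ must depend on $\varepsilon$).** For the same problem and $\psi(t)=e^t-1$, step (6) gives $\hat x=\frac\mu2\ln(\lambda_2/\lambda_1)$. This is unbounded as $\lambda_1\to0$.

**Example 3 ($\mu_0$ must depend on $\varepsilon$).** Let $\psi(t)=e^t-1$ and, on $\mathbb R^2$,

$$f_1(x)=x_1,\qquad f_2(x)=\big(\max\{0,\,1-x_1+x_2^2\}\big)^3-x_1-1.$$

Here $\lambda^*=(\frac45,\frac15)$. Given any $\mu>0$, choose $\lambda$ with $\lambda_2/\lambda_1=e^{5/\mu}$. Then $(2,0)$ minimizes $\mathcal L$, and near this point $\mathcal L$ does not depend on $x_2$. Both uniqueness and strong convexity fail.

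**Example 4 (the decay condition (5) is necessary).** Let $f_1(x)=x^2/2$, $f_2(x)=x-1$ and $\lambda=(\frac12,\frac12)$. Stationarity in (6) reads

$$\psi'\big((\hat x-1)/\mu\big)=-\hat x\,\psi'\big(\hat x^2/(2\mu)\big).$$

If $\hat x=O(\mu)$, then $\psi'(-2/\mu)=O(\mu)$, which is (5).

## 7. CONCLUDING REMARKS

Each tool of the earlier proof has an elementary replacement. Inequality (10) replaces the implicit function theorem and treats all of $\Lambda_\varepsilon$ at once. The termwise comparison (11) replaces Debreu's theorem. The two scalar products of Step 3 replace the inversion of the primal-dual Jacobian and the differentiation of the implicit function.

The argument relies on convexity, which is the standing assumption of [PGS]. We make no claim about nonconvex problems or inexact minimization. Also, step (6) is in general not invariant under adding a constant to all $f_i$, so $F(x^*)=0$ is a real assumption for it, here as in [PGS]. In the step of Proposition 2, the common shift absorbs such a constant.

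## References

Bertsekas, D. (1976). On penalty and multiplier methods for constrained minimization, *SIAM Journal on Control and Optimization* 14(2).

Bertsekas, D. (1982). *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, New York.

Dussault, J.-P. (2004). Augmented non-quadratic penalty algorithms, *Mathematical Programming* 99.

Fernández, D., and Solodov, M. (2012). Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition, *SIAM Journal on Optimization* 22:384-407.

Hang, N. T. V., and Sarabi, M. E. (2020). Local convergence analysis of augmented Lagrangian methods for piecewise linear-quadratic composite optimization problems, arXiv:2010.11379.

Hoffman, A. (1952). On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards* 49:263-265.

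Noll, D. (2007). Local convergence of an augmented Lagrangian method for matrix inequality constrained programming, *Optimization Methods and Software* 22:777-802.

Polyak, B., and Tretyakov, N. (1974). The method of penalty estimates for conditional extremum problems, *Computational Mathematics and Mathematical Physics* 13:42-58.

Polyak, R. (1988). Smooth optimization methods for minimax problems, *SIAM Journal on Control and Optimization* 26(6).

Polyak, R. (1992). Modified barrier functions, *Mathematical Programming* 54:177-222.

Polyak, R. (2017). Exterior distance function, arXiv:1706.08541.

Polyak, R., Griva, I., and Sobieszczanski-Sobieski, J. (2001). Nonlinear rescaling in discrete minimax, in *Nonsmooth/Nonconvex Mechanics: Modeling, Analysis and Numerical Methods*, Kluwer Academic Publishers, Dordrecht.

Wright, S., and Orban, D. (2002). Properties of the log-barrier function on degenerate nonlinear programs, *Mathematics of Operations Research* 27:585-613.
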